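# Curvature in Place of Independence: Segmenting Occlusions of Stationary Textures

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how accurately a single $L\times L$ image, formed as an occlusion of unknown textures, can be segmented when its pixels are strongly dependent. We assume that the textures are stationary, that their value distributions differ, and that their number is known. The regions must be large and pairwise separated by a bounded number of $C^2$ curves that cross transversally. We give a polynomial-time unsupervised algorithm built from local histograms. Suppose the curvature of the curves is of order $1/L$ and histograms over *squares* converge at the usual mean-square rate, as they do even for periodic textures. The algorithm then mislabels $O(L^{2/3})$ pixels in expectation, which is optimal even for known textures with independent pixels. For arbitrary ergodic textures, it labels all but a vanishing fraction of the boundary pixels correctly, provided no single direction is tangent to a positive fraction of the boundary. For two regions we show that this geometric condition is also necessary, in a local minimax sense.

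**Index Terms**—image segmentation, occlusion models, texture, local histograms, ergodic random fields, minimax rates

## I. INTRODUCTION

In histology and remote sensing, neighboring regions often differ in their statistics while no edge marks the place where they meet. Segmenting such images appears to involve a compromise: a large window is needed to recognize a texture, and a small one to locate its boundary. Dependence between pixels makes the compromise worse. This paper shows that the geometry of the boundary decides whether the compromise can be avoided.

### A. Previous Work

McCann et al. [1], building on Massar et al. [2], model such images as occlusions of random textures and prove that local histograms approximate mixtures of the textures' value distributions. Their hypothesis, *dependence decay*, asks that every arrangement of $k$ pixels give a histogram accurate to order $k^{-1/2}$. They do not bound the error of a segmentation. They also make two observations that motivate us. First, experts cannot reliably place tissue boundaries at pixel level. Second, periodic textures fall outside their theory and can be combined into images that cannot be segmented, although they expect this only in special configurations.

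The optimal rates in the statistical literature are for independent observations. From $L^2$ such observations at random locations, a region with $C^2$ boundary can be recovered up to an area of order $L^{2/3}$ pixels, and no better [3], [4]. Later work treats Bayesian methods, unknown intensity distributions, and corners [5]–[7]. Hall and Raimondo [8] show that a regular grid can come within a logarithmic factor of the optimal rate. For Gaussian Markov textures, which may differ only in their covariances, Zheng [9] bounds the number of mislabeled pixels by $L$ times a power of $\log L$. For general ergodic time series, a change point can be located up to a vanishing fraction of the sample [10]. We know of no earlier result that attains the rate $L^{2/3}$ without independence or mixing, or pixel-level accuracy for all ergodic textures with distinct value distributions.

Several of our tools are borrowed. The thinnest windows have the parabolic proportions of curvelets [11]. Summing over their directions follows Córdoba [12] and, for lattice points, Kendall [13]. That ergodic averaging works in generic directions and along curved sets goes back to [14], [15], and the split into a maximal term and a square-summable term is as in [16]. The decision rule combines estimation by testing [17] with rolling discs [18].

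### B. Contributions

For stationary textures with distinct value distributions, and the scenes of Definition 2, we prove the following.

1) Dependence decay on squares, in mean square, implies dependence decay on thin rectangles in most directions.

2) Under that hypothesis, one unsupervised algorithm attains the optimal independent-pixel rate on curved scenes, junctions included. The leading term of its error bound depends on the textures only through their contrast.

3) The same algorithm is correct on almost all boundary pixels for all ergodic textures, as long as the tangent directions of the boundary do not concentrate. When they do, on a two-region scene, striped textures defeat every method.

### C. Outline

Section II sets up the model and states the upper bounds. Section III describes the algorithm. Section IV gives the lower bounds and discusses the results, and Section V concludes. The theorems are proved in the appendices.

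## II. MATHEMATICAL FRAMEWORK

We first describe the textures and their histograms on thin windows. We then describe the scenes and state the main result.

### A. Notation and Background

The pixels to be labeled are $X=\{0,\dots,L-1\}^2$. To avoid border effects, the image is also observed on a margin of width $L/8$ around $X$. Values lie in a finite set $V$, which we identify with the standard basis of $\mathbb R^V$, so that a histogram is an average of values. All norms are Euclidean, and $B(x,r)$ is an open disc.

A *texture* is a stationary $V$-valued random field on $\mathbb Z^2$. Such a field is flat in the sense of [1]. Given textures $F_0,\dots,F_{N-1}$, with $N\ge2$, and a labeling function $\sigma$, we observe the occlusion
$$f(x)=F_{\sigma(x)}(x).$$
The joint law of the textures is arbitrary. Their value distributions are $p_n=\mathbb E F_n(x)$, and we assume that the *contrast*
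$$\Delta=\min_{m\ne n}\|p_m-p_n\|$$
is positive. Note that $\Delta^2\le 2$.

Fix a smooth $\psi\ge0$ with integral one and the symmetries of a square, supported in $[-\frac13,\frac13]^2$ and positive on $[-\frac14,\frac14]^2$. For a rectangle $Q$, carry $\psi$ affinely from $[-\frac12,\frac12]^2$ to $Q$ and normalize it to have integral one. Call the result $w_Q$. The *local histogram* on $Q$ is
$$H_f(Q)=\frac{\sum_{y\in\mathbb Z^2}w_Q(y)f(y)}{\sum_{y\in\mathbb Z^2}w_Q(y)},$$
or $0$ if the denominator vanishes. We allow $Q$ to be thinner than a pixel, in which case it samples scattered pixels along a line.

### B. Histograms on Squares

For an integer $k\ge1$, let
$$\eta(k)=\max_n\ \mathbb E\Big\|k^{-2}\sum_{y\in\{0,\dots,k-1\}^2}F_n(y)-p_n\Big\|^2 .$$
For ergodic textures, $\eta(k)\to0$ by the mean ergodic theorem.

**Definition 1** (Square decay). *The textures have square decay with complexity $a$, a positive integer, if $\eta(k)\le a^2/k^2$ for all $k$.*

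This is the mean-square form of the dependence decay of [1], required of squares only. A texture with persistence length $\epsilon$, meaning that pixels at $\ell^1$-distance greater than $\epsilon$ are pairwise independent, satisfies it when $a^2\ge2\epsilon^2+2\epsilon+1$.

So does any $r\times r$ image repeated periodically and shifted uniformly at random, with $a=3r$. Indeed, all but at most $2rk$ pixels of a $k\times k$ square belong to whole periods.

### C. Histograms on Thin Rectangles

When $\ell/t$ is a positive integer, let $\Theta(t,\ell)=\{j\pi t/\ell:0\le j<\ell/t\}$. Directions of lines are taken modulo $\pi$, and the direction of a $t\times\ell$ rectangle is that of its side of length $\ell$. Put
$$\Phi_a(t)=t^{-2}+(a/t)^{7/4}.$$
The next theorem is proved in Appendix A.

**Theorem 1** (Directional dependence decay). *Let $F$ be a texture with value distribution $p$ and square decay with complexity $a$. For each $\theta\in\Theta(t,\ell)$, let $Q_\theta$ be any $t\times\ell$ rectangle with direction $\theta$. Then, with an absolute constant $C$,*
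$$\sum_{\theta}\mathbb E\|H_F(Q_\theta)-p\|^2\le C\,\Phi_a(t).$$

There are $\ell/t$ directions. For $t\le a^{-7}$, the mean-square error in an average direction is therefore $O(1/(t\ell))$, just as if the rectangle held $t\ell$ independent pixels. A texture can spoil some directions, as stripes do, but it cannot spoil many.

### D. Scenes

**Definition 2** (Admissible scene). *Let $M\ge N$ be an integer and $0<\gamma\le1$. Consider a labeling $\sigma:\mathbb R^2\to\{0,\dots,N-1\}$ together with at most $M$ open sets $U_i$, with boundaries $\Gamma_i$ and $\Gamma=\bigcup_i\Gamma_i$. This scene is $(M,\gamma)$-admissible if:*

- **(S1)** *Each $\Gamma_i$ is a finite disjoint union of simple closed $C^2$ curves. At each of its points, one open tangent disc of radius $\gamma L$ lies in $U_i$ and the other lies outside $U_i$. Its length in any disc of radius $r$ is at most $M\min(r,L)$.*
- **(S2)** *$\sigma$ is constant on each component of $\mathbb R^2\setminus\Gamma$. For any two labels, some $U_i$ contains all points of $\mathbb R^2\setminus\Gamma$ with one of them and no point with the other.*
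- **(S3)** *There is a set $J$ of at most $M$ junctions such that any point within $r\le\gamma L$ of two different $\Gamma_i$ is within $r/\gamma$ of $J$.*
- **(S4)** *Each label fills some disc of radius $\gamma L$ in $[0,L]^2$.*

The main example is a stack of smooth shapes, each carrying its own texture, whose outlines cross transversally. Here $\sigma(x)=\max\{n:x\in U_n\}$, with label $0$ for the background. The visible regions may have corners and T-junctions.

**Definition 3** (Direction concentration). *For $\alpha>0$,*
$$\omega(\alpha)=\frac1L\sup_I\sum_i\operatorname{length}\{y\in\Gamma_i:\text{the tangent direction at }y\text{ lies in }I\},$$
*where $I$ ranges over intervals of length $\alpha$. The scene is $K$-curved if $\omega(\alpha)\le K\alpha$ for all $\alpha$.*

Ovals with curvature of order $1/L$ give $K$-curved scenes with $K$ independent of $L$. A long straight edge keeps $\omega$ from tending to zero.

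From now on, $c,C>0$ denote constants that depend only on $M$ and $\gamma$ unless stated otherwise. Every closed curve in $\Gamma$ has length at least $2\pi\gamma L$. Covering intervals by shorter ones therefore gives
$$\omega(\lambda\alpha)\le2\lambda\,\omega(\alpha)\quad(\lambda\ge1),\qquad \omega(\alpha)\ge c\alpha\quad(\alpha\le1).\tag{1}$$

### E. Segmenting Occlusions of Stationary Textures

The algorithm of Section III is given the image, $N$, $M$, and $\gamma$. It needs no further information about the textures. Since it is unsupervised, its labels are determined only up to renaming. We write $\operatorname{err}(Y)$ for the number of pixels of $Y\subset X$ that it mislabels, after a renaming that does not depend on $Y$. Our main result is proved in Appendix B.

**Theorem 2** (Segmentation error). *Let the scene be $(M,\gamma)$-admissible, and let the textures be stationary with contrast $\Delta>0$. Let $a$ be a positive integer and let $h>0$ satisfy*
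$$\omega\big(\sqrt{h/L}\big)\,\Phi_a(h)\le\Delta^2.\tag{2}$$
*Then, for every $Y\subset X$,*
$$\mathbb E\operatorname{err}(Y)\le CLh+C\,\frac{\eta(a)}{\Delta^2}\,|Y|.\tag{3}$$
*If the textures have square decay with complexity $a$, the last term can be omitted.*

Thus $h$ is the average width of the error along the boundary. It can be far smaller than one pixel.

**Corollary 1** (The independent-pixel rate). *Suppose in addition that the scene is $K$-curved, and let $C$ also depend on $K$.*

*(i) Under square decay with complexity $a$,*
$$\mathbb E\operatorname{err}(X)\le C\big(\Delta^{-4/3}L^{2/3}+a^{7/5}\Delta^{-8/5}L^{3/5}\big).$$

*(ii) For any fixed ergodic textures there are $\epsilon_L\to0$ such that, for all such scenes and all $Y\subset X$,*
$$\mathbb E\operatorname{err}(Y)\le C\Delta^{-4/3}L^{2/3}+\epsilon_L|Y|.$$

*Proof:* Condition (2) holds when $h$ is the larger of $(2K)^{2/3}\Delta^{-4/3}L^{-1/3}$ and $(2K)^{4/5}a^{7/5}\Delta^{-8/5}L^{-2/5}$. This gives (i). For (ii), take $a=\lceil\log L\rceil$. The first expression is then the larger one for large $L$, and $\eta(a)\to0$. ∎

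The complexity $a$ appears only in the lower-order term of (i). At leading order, a periodic texture obeys the same bound as white noise.

**Corollary 2** (Pixel-level accuracy). *Fix ergodic textures with $\Delta>0$. Take $(M,\gamma)$-admissible scenes, one for each $L$, with $\omega(L^{-1/2})\to0$. Then $\mathbb E\operatorname{err}(Y_L)=o(L+|Y_L|)$ for any sets $Y_L\subset X$. In particular, the expected number of errors within any fixed distance of $\Gamma$ is $o(L)$. Under square decay, $\mathbb E\operatorname{err}(X)=o(L)$.*

*Proof:* For fixed $a$ and $h\le1$, condition (2) holds for all large $L$. Apply Theorem 2 and let $h\to0$. In the general case, also let $a\to\infty$. ∎

## III. PROPOSED ALGORITHM

Imagine a disc rolling around a pixel $x$ while always touching it. If $x$ has label $n$, every position of the disc overlaps region $n$. For any other label, some position avoids that label entirely. The algorithm uses local histograms to find the label that is hardest to avoid.

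```
1: procedure SEGMENT(f)
2:    select N prototype histograms
3:    let every window vote for its nearest prototype
4:    for each pixel x and label m, compute the support S_m(x)
5:    give x a label with the largest support
6: end procedure
```

### A. Tiles and Windows

Let $\kappa=8M$, and let $R$ be the largest power of two not exceeding $\gamma L/\kappa$. Powers of two may have negative exponents. A *shape* is a pair $(t,\ell)$ of powers of two with
$$1/L\le t\le\ell\le\sqrt{tR}.$$

For each shape and each $\theta\in\Theta(t,\ell)$, form the grid of closed $t\times\ell$ rectangles with direction $\theta$ and a vertex at $x$. The *tiles at $x$* are the rectangles of these grids that lie within $512\ell$ of $x$ along $\theta$ and within $512t$ across it. Each tile is divided into a $\kappa\times\kappa$ array of congruent rectangles, its *windows*. The *rank* of a tile is
$$t\Big(\frac{\ell^2}{tR}\Big)^{3/7}\le t .$$
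The exponent $3/7$ balances the long thin tiles needed along smooth arcs against the short ones needed near junctions.

### B. Prototypes

Take the axis-parallel $R\times R$ grid squares inside $[0,L]^2$ and divide them into windows in the same way. The *spread* of a square is the diameter of its set of window histograms, and its *representative* is the histogram of its first window. Choose $N$ squares that maximize
$$(\text{least distance between their representatives})-4\,(\text{largest spread}).\tag{4}$$
Their representatives are the prototypes. A window $Q$ *votes* for the prototype nearest to $H_f(Q)$.

### C. Labeling

Let $u$ be a unit vector. A tile at $x$ is *aligned* with $u$ if its direction is within $8t/\ell$ of that of $u^\perp$. It *fits* $u$ if it is aligned with $u$ and lies in $B(x+Ru,R)$. The support of label $m$ is
$$S_m(x)=\min_u\ \max\{\operatorname{rank}(T):\ T\text{ is a tile at }x\text{ that fits }u,\text{ and all its windows vote for }m\},$$
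with $\max\emptyset=0$. Ties are broken arbitrarily. Only pixels within $2R\le L/8$ of $x$ are used.

### D. Computational Cost

There are $O(L)$ windows at a pixel, and each is evaluated at all pixels by one convolution per value. The vectors that a tile fits form at most two arcs, so $S_m(x)$ is found by sorting $O(L)$ endpoints and sweeping. For fixed $M$, $\gamma$, and $V$, the total is $O(L^3\log L)$ arithmetic operations.

## IV. OPTIMALITY AND DISCUSSION

The lower bounds in this section apply to every method, including methods that know the laws of the textures, and to every renaming of labels. They are proved in Appendix C.

### A. Curved Boundaries

**Theorem 3** (The rate is optimal). *There are absolute constants $c,C$ with the following property. For $0<\Delta\le1/2$ and $L\ge C/\Delta$, there are two binary textures with independent pixels and contrast $\Delta$ for which every method has*
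$$\mathbb E\operatorname{err}(X)\ge c\,\Delta^{-4/3}L^{2/3}$$
*on some $(14,1/16)$-admissible scene bounded by one oval with curvature in $[2/L,8/L]$.*

The leading term of Corollary 1(i) is therefore sharp in both $L$ and $\Delta$. This is the lattice form of a classical lower bound [3], which we include for completeness.

### B. Straight Boundaries

Let $\sigma=1_U$ be an $(M,\gamma)$-admissible scene with $\Gamma=\partial U\subset[\gamma L,(1-\gamma)L]^2$. A *perturbation* of it is a $(2M,\gamma/2)$-admissible scene $1_{\mathcal T(U)}$, where $\mathcal T$ is a diffeomorphism with $|\mathcal T(y)-y|\le6$ and $\|D\mathcal T-I\|\le L^{-1/2}$ everywhere.

**Theorem 4** (Stripes hide straight boundaries). *For each direction $\theta$ there are two independent ergodic binary textures, depending only on $\theta$, $M$, and $\gamma$, with contrast at least $c$ and square decay with complexity at most $C$, for which the following holds. If $L\ge C$ and $\sigma$ is as above, then every method makes, on some perturbation of $\sigma$, at least*
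$$c\cdot\operatorname{length}\{y\in\Gamma:\text{the tangent at }y\text{ is within }L^{-1/2}\text{ of }\theta\}$$
*errors in expectation among the pixels within distance $C$ of $\Gamma$.*

**Corollary 3** (When pixel-level segmentation is possible). *Let the two-region scenes above be the dilations by $L$ of one fixed shape. The following are equivalent.*

*(i) No direction is tangent to the outline of the shape on a set of positive length.*

*(ii) For every pair of ergodic textures with $p_0\ne p_1$, some method makes $o(L)$ expected errors within each fixed distance of $\Gamma$, uniformly over perturbations.*

*Proof:* For dilations, $\omega$ does not depend on $L$, and (i) says that $\omega(\alpha)\to0$ as $\alpha\to0$. By (1), a perturbation increases $\omega(L^{-1/2})$ by at most a constant factor, so Corollary 2 gives (ii). If (i) fails, Theorem 4 applied to the offending direction contradicts (ii). ∎

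At pixel level, this identifies the special configurations anticipated in [1].

### C. Discussion

*Random scenes.* The tangent directions enter the proof of Theorem 2 only through counts $n_\vartheta$ of boundary arcs, and the bounds are linear in these counts. The theorem therefore also holds for a random admissible scene independent of the textures, with expected lengths in Definition 3. A shape with straight sides, turned through a uniformly random angle, enjoys the rate of Corollary 1.

*Filter responses.* Suppose we replace each value by a finite-valued feature of the patch of radius $r$ around it, and compute $\Delta$ and $\eta$ from the features. The proof uses only tiles with $t\ge ch$, and $w_Q$ vanishes within $t/(6\kappa)$ of the sides of each window. Hence Theorem 2 remains true under the extra condition $h\ge Cr$. This covers textures with equal value distributions and different patch distributions, with accuracy limited by the patch size.

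*Limitations.* We assume stationarity, which is stronger than the flatness assumed in [1]. For general ergodic textures, the term $\epsilon_L|Y|$ in Corollary 1 comes with no rate. The constants in the algorithm were chosen for the proof and are large, and we report no experiments.

## V. CONCLUSIONS AND FUTURE DIRECTIONS

A stationary texture whose square histograms converge can mislead thin local histograms in only a few directions, and a curved boundary spends little of its length in those directions. For admissible scenes and distinct value distributions, these two facts can replace assumptions of independence. They give the optimal rate under square decay and pixel-level accuracy under ergodicity alone.

Three questions remain: whether pixel-level accuracy is possible when the value distributions coincide, what the exact rate is between curved and straight boundaries, and how the results extend to smoother curves and to image stacks.

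## APPENDIX A
## PROOF OF THEOREM 1

Write $\hat w(\xi)=\int w(y)e^{-2\pi i\xi\cdot y}dy$ and $\mathbb T=[-\frac12,\frac12)^2$. For $\theta\in\Theta(t,\ell)$, let $e_\theta$ be a unit vector with direction $\theta$, and set
$$m_\theta(\xi)=(1+\ell|\xi\cdot e_\theta|)^{-4}(1+t|\xi|)^{-4},\qquad z_\theta(\xi)=\sum_{\nu\in\mathbb Z^2\setminus\{0\}}m_\theta(\xi+\nu).$$

For $\xi\neq0$, order the directions by their angle to $\xi^\perp$, starting from $j=0$. The $j$th has $\ell|\xi\cdot e_\theta|\ge jt|\xi|$. Hence
$$\sum_\theta m_\theta(\xi)\le C(t|\xi|)^{-1}(1+t|\xi|)^{-3}.\tag{5}$$
For $\xi\in\mathbb T$ we have $|\xi+\nu|\ge|\nu|/2$, so
$$\sum_\theta z_\theta(\xi)\le C\sum_{j\ge1}t^{-1}(1+tj)^{-3}\le Ct^{-2}.\tag{6}$$

**Lemma 1** (Pixels in a rectangle). *Let $Q$ have sides within a fixed factor of $t$ and $\ell$, and direction within a fixed multiple of $t/\ell$ of $\theta$. With constants depending on these factors, $|\hat w_Q|\le Cm_\theta$ and*
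$$\Big|\sum_{y\in\mathbb Z^2}w_Q(y)-1\Big|\le Cz_\theta(0).\tag{7}$$
*Moreover, $Q$ contains at most $Ct\ell(1+z_\theta(0))$ pixels, and at least $ct\ell$ if $z_\theta(0)\le c$.*

*Proof:* Let the unit vector $e$ have the direction of $Q$. Smoothness of $\psi$ gives $|\hat w_Q(\xi)|\le C(1+\ell|\xi\cdot e|+t|\xi\cdot e^\perp|)^{-8}$. Both $t|\xi|$ and $\ell|\xi\cdot e_\theta|$ are at most $C(\ell|\xi\cdot e|+t|\xi\cdot e^\perp|)$, which proves the first claim. Poisson summation gives (7). The lower count follows from (7) and $w_Q\le C/(t\ell)$. The upper count follows from (7) for the doubled rectangle $2Q$, since $w_{2Q}\ge c/(t\ell)$ on $Q$. ∎

The next lemma contains Theorem 1.

**Lemma 2** (Splitting a texture). *Let $F$ be one of the textures, $p$ its value distribution, and $a$ a positive integer. There is a random function $G:\mathbb R^2\to\mathbb R^V$ with the following properties, where $C$ is absolute.*

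*(i) With the supremum taken over $t\times\ell$ rectangles of direction $\theta$,*
$$\sum_{\theta\in\Theta(t,\ell)}\sup_Q\ \mathbb E\Big\|H_F(Q)-p-\int w_QG\Big\|^2\le C\Phi_a(t).$$

*(ii) Fix a point $x$, a unit vector $u$, and $A\ge1$. Consider all $w$ with $0\le w\le A\,1_P/\operatorname{area}(P)$ for some rectangle $P$ centered at $x$ with a side parallel to $u$. Then $\mathbb E\sup_w\|\int wG\|^2\le CA^2\eta(a)$.*

*Under square decay with complexity $a$, one may take $G=0$.*

*Proof:* Let $g=F-p$. Its spectral measure $\mu$ on $\mathbb T$ has mass at most one and satisfies
$$\mathbb E\Big\|\sum_y b(y)g(y)\Big\|^2=\int\Big|\sum_yb(y)e^{-2\pi i\xi\cdot y}\Big|^2d\mu(\xi)$$
for summable real $b$. The multiplier of the $k\times k$ average has modulus at least $(2/\pi)^2$ on $|\xi|\le1/(2k)$. Thus
$$\mu\{|\xi|\le1/(2k)\}\le C\eta(k).\tag{8}$$

Put $G(y)=\sum_{y'\in\mathbb Z^2}\phi(y-y')g(y')$. Under square decay take $\phi=0$. Otherwise take $\hat\phi$ smooth and even, with values in $[0,1]$, equal to one on $|\xi|\le1/(4a)$, and supported in $|\xi|<1/(2a)$. In both cases the measure $\mu'=(1-\hat\phi)\mu$ satisfies
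$$\mu'\{|\xi|\le r\}\le C\min(1,a^2r^2)\le C(ar)^{7/4}\qquad(r>0).\tag{9}$$
In the first case this follows from (8), and in the second from the support of $1-\hat\phi$. Poisson summation and (8) also give
$$\mathbb E\|G(y)\|^2=\int|\hat\phi|^2d\mu\le\min(1,C\eta(a)).\tag{10}$$

For (i), let $Z=\sum_yw_Q(y)$. If $|Z-1|>1/2$, then $z_\theta(0)\ge c$ by (7). The expectation in (i) is bounded by a constant, and so by $Cz_\theta(0)$.

If $|Z-1|\le1/2$, let $\Sigma=\sum_yw_Q(y)g(y)=Z(H_F(Q)-p)$. Then
$$\|H_F(Q)-p-\Sigma\|^2\le2|Z-1|^2\le Cz_\theta(0).$$
The multiplier of $\Sigma-\int w_QG$ on $\mathbb T$ is
$$\sum_\nu\hat w_Q(\xi+\nu)-\hat w_Q(\xi)\hat\phi(\xi).$$
Its modulus is at most $Z+1\le5/2$, and also at most $C[(1-\hat\phi)m_\theta+z_\theta]$. We bound its square by the product of these two estimates.

In either case, the expectation in (i) is at most
$$C\Big(z_\theta(0)+\int z_\theta\,d\mu+\int m_\theta\,d\mu'\Big).$$
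Now sum over $\theta$. By (6), the first two terms contribute $Ct^{-2}$. By (5) and (9), the third contributes at most
$$C\sum_{j\in\mathbb Z}2^{-j}(1+2^j)^{-3}(a2^j/t)^{7/4}\le C(a/t)^{7/4}.$$

For (ii), let $G^*(y)$ be the supremum of the averages of $\|G\|$ over rectangles centered at $y$ with a side parallel to $u$. Fix a Schwartz function $\phi_0$ with $\hat\phi_0=1$ on $|\xi|\le1/2$. Since $G=\phi_0*G$,
$$\Big\|\int wG\Big\|\le A\int|\phi_0(y)|\,G^*(x-y)\,dy.$$
The function $y\mapsto\mathbb EG^*(y)^2$ is $\mathbb Z^2$-periodic. By Cauchy–Schwarz, the second moment of the right side is at most $CA^2\int_{[0,1]^2}\mathbb EG^*(y)^2dy$.

Shifting $G$ by an independent uniform point of $[0,1]^2$ makes it stationary under all of $\mathbb R^2$. Wiener's dominated ergodic theorem [19] states that a measurable stationary process $W$ on $\mathbb R$ satisfies
$$\mathbb E\sup_{r>0}\Big(\frac1{2r}\int_{-r}^r|W|\Big)^2\le C\,\mathbb EW(0)^2.$$
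Applying it along $u$ and then along $u^\perp$, and using (10), proves (ii). ∎

## APPENDIX B
## PROOF OF THEOREM 2

We prove three geometric lemmas, bound the probability of an error at one pixel, and then sum over pixels.

### A. Geometry

Call a window *pure* if it misses $\Gamma$. A pure window carries a single label.

**Lemma 3** (Pure windows). *Every tile, and every square of Section III-B, has a pure window.*

*Proof:* Suppose $\Gamma_i$ meets the tile at $y$. By the tangent discs, its part in the tile lies within $2\ell^2/(2\gamma L)\le t/\kappa$ of the tangent line at $y$. Map the tile affinely to the unit square. This part then lies within $1/\kappa$ of a line, and the windows that meet it lie within $(1+\sqrt2)/\kappa$ of that line. They cover an area less than $7/\kappa$, so there are fewer than $7\kappa$ of them. Finally, $7M\kappa<\kappa^2$. The squares are the case $t=\ell=R$. ∎

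For each pixel $x$, choose a nearest point of $\Gamma$, say on $\Gamma_i$. If $x\notin\Gamma$, let $u_0$ be the unit vector from that point toward $x$. Set
$$\tau=\min\{R,\operatorname{dist}(x,\Gamma_i)\},\qquad D=\min\Big\{R,\operatorname{dist}\Big(x,\bigcup_{j\ne i}\Gamma_j\Big)\Big\},$$
so that $\tau\le D\le R$. For $\tau>0$, put
$$\rho(x)=\tau\min\{1,D^2/(\tau R)\}^{3/7}.$$

**Lemma 4** (The true label cannot be avoided). *There is an absolute $c_0\in(0,1]$ with the following property. If $\tau\ge512/L$, then for every $u$ some tile at $x$ fits $u$, is aligned with $u_0$, has rank at least $c_0\rho(x)$, and lies in the component of $\mathbb R^2\setminus\Gamma$ containing $x$.*

*Proof:* Take $x=0$. Let $\beta=|u+u_0|/2$, and choose a unit vector $e$ with $e\cdot u=e\cdot u_0=\beta$. Note that $|u^\perp\cdot u_0|\le2\beta$. Put
$$\lambda=\min\{D,\max(\sqrt{\tau R},\beta R)\},\qquad b=\max(\tau,\beta\lambda).$$
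Then $\tau\le b\le\lambda$ and $\lambda^2\le bR$. Let $y_0=(\lambda e+\tau u)/8$ and
$$P=\{y_0+\alpha u^\perp+\alpha'u:\ |\alpha|\le\lambda/64,\ |\alpha'|\le b/64\}.$$
Every $y\in P$ satisfies
$$|y|\le\tfrac9{32}\lambda,\qquad |y|^2<\tfrac1{12}bR,\qquad y\cdot u\ge\tfrac7{64}b,\qquad y\cdot u_0+\tau\ge\tfrac5{64}b.$$
In particular $|y|^2<2R\,y\cdot u$, so $P\subset B(Ru,R)$. Also $P\subset B(0,D)$.

If $\tau=R$, the disc $B(0,D)$ misses $\Gamma$. If $\tau<R$, then $|y|^2<2(\gamma L-\tau)(y\cdot u_0+\tau)$, so $P$ lies in the tangent disc $B((\gamma L-\tau)u_0,\gamma L)$. Its intersection with $B(0,D)$ is convex, contains $0$, and misses $\Gamma$. Either way, $P$ lies in the required component.

Choose powers of two $\ell\in(\lambda/512,\lambda/256]$ and $t\in(b/512,b/256]$. They form a shape. Choose $\theta\in\Theta(t,\ell)$ within $\pi t/(2\ell)$ of the direction of $u^\perp$, and let $T$ be a grid rectangle containing $y_0$. Its points are within $2\ell$ of $y_0$ along $u^\perp$ and within $3t$ along $u$, so $T\subset P$.

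Since $|y_0|<128\ell$ and $|y_0\cdot u|<128t$, the coordinate of $y_0$ across $\theta$ is at most $330t$. Hence $T$ is a tile at $x$, and it fits $u$.

The angle between the lines $u^\perp$ and $u_0^\perp$ is at most $\pi\beta\le\pi b/\lambda\le2\pi t/\ell$. Since $5\pi/2<8$, the tile is aligned with $u_0$. Its rank is $t^{4/7}\ell^{6/7}R^{-3/7}\ge c_0\rho(x)$, because $b\ge\tau$ and $\lambda\ge\min(D,\sqrt{\tau R})$. ∎

**Lemma 5** (False labels can be avoided). *Let $x\notin\Gamma$ and $m\ne\sigma(x)$. There is an arc $A_m$ of unit vectors $u$ for which $B(x+Ru,R)\setminus\Gamma$ has no point with label $m$. Either $u_0\in A_m$, or $A_m$ has length at least $\sqrt{D/R}$.*

*Proof:* Let $U_j$ separate the two labels as in (S2), and let $d=\operatorname{dist}(x,\Gamma_j)$. If $d\ge\gamma L$, every $u$ works.

Otherwise, let $v$ be the unit vector from a nearest point of $\Gamma_j$ toward $x$, and let $b=\gamma L-d$. The tangent disc $B(x+bv,\gamma L)$ lies on the same side of $\Gamma_j$ as $x$. It contains $B(x+Ru,R)$ when
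$$|Ru-bv|^2=(b-R)^2+bR|u-v|^2\le(\gamma L-R)^2 .$$
Since $(\gamma L-R)^2-(b-R)^2\ge db$, this holds whenever $|u-v|^2\le d/R$. If $j=i$, take $v=u_0$. If $j\ne i$, then $d\ge D$. ∎

### B. The Error at One Pixel

We may assume $h\le R/2$, since otherwise $|X|\le CLh$. Then (1) and (2) give $h\ge cL^{-1/3}$. The theorem is therefore trivial for bounded $L$, and we may assume $h\ge512/L$ and $R\ge1$.

Write $\Lambda(s)=\Phi_a(s)/\Delta^2$ and $\omega_s=\omega(\sqrt{s/L})$. Since $s^{7/4}\Phi_a(s)$ is nonincreasing, (1) and (2) give, for $h\le s\le R$,
$$\omega_s\Lambda(s)\le2(h/s)^{5/4},\qquad \Lambda(s)\le C(s_1/s)^{7/4},\quad\text{where }s_1=h^{5/7}L^{2/7}.\tag{11}$$
In particular, $\Lambda(R)\le Ch/L$.

Let $\varepsilon=\Delta/20$, and let $G_n$ be given by Lemma 2 for $F_n$. Put $\tilde\eta=\eta(a)$ in general. Under square decay with complexity $a$, put $\tilde\eta=0$ and $G_n=0$.

*Prototypes.* The squares of Section III-B have at most $C$ windows in all. By Lemma 2 and Chebyshev's inequality, outside an event of probability $C\Lambda(R)+C\tilde\eta/\Delta^2$, each pure one has a histogram within $\varepsilon$ of its own $p_n$. Suppose this holds.

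By (S4), some choice of squares gives (4) a value of at least $\Delta-10\varepsilon=10\varepsilon$. Let $\varsigma$ be the largest spread in the optimal choice. By Lemma 3, each prototype is within $\varsigma+\varepsilon$ of some $p_n$. Two prototypes cannot share the same $n$, for then (4) would be at most $2\varepsilon$. So the prototypes correspond one-to-one with the labels, and this fixes the renaming.

It follows that (4) is at most $\Delta+2\varepsilon-2\varsigma$, whence $\varsigma\le6\varepsilon$. Each prototype is thus within $7\varepsilon$ of its $p_n$. Consequently, any histogram within $\varepsilon$ of $p_n$ votes for $n$.

*Bad windows.* Call a window $Q$ *bad* if $\|H_{F_n}(Q)-p_n-\int w_QG_n\|>\varepsilon/2$ for some $n$. Let $\pi(t,\ell,\theta)$ be the probability that some tile at $x$ with this shape and direction has a bad window, maximized over $x$. Lemma 2(i), applied to $(t/\kappa,\ell/\kappa)$, gives
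$$\sum_\theta\pi(t,\ell,\theta)\le C\Lambda(t).$$
Let $\Psi(u,s)$ be the sum of $\pi(t,\ell,\theta)$ over all shapes of rank at least $c_0s$ and all $\theta$ aligned with $u$.

Let $\tau\ge h$ and $s\le\rho(x)$, and choose any nonrandom $u_m\in A_m$ for each $m\neq\sigma(x)$. We claim that
$$\mathbb P(x\text{ is mislabeled})\le\Psi(u_0,s)+\sum_{m\ne\sigma(x)}\Psi(u_m,s)+C\Lambda(R)+C\tilde\eta/\Delta^2.\tag{12}$$

Indeed, consider the tiles at $x$ of rank at least $c_0s$ that are aligned with one of these $N$ vectors. A tile aligned with $u$ lies in a $Ct\times C\ell$ rectangle centered at $x$ with a side parallel to $u$. By Lemma 2(ii), outside an event of probability $C\tilde\eta/\Delta^2$, all their windows have $\|\int w_QG_n\|\le\varepsilon/2$ for every $n$.

If, in addition, none of these windows is bad and the prototypes are accurate, then every pure one votes for its own label. Lemma 4 gives $S_{\sigma(x)}(x)\ge c_0s$. Lemmas 3 and 5 give $S_m(x)<c_0s$ for $m\ne\sigma(x)$. This proves (12).

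Summed over $Y$, the last two terms of (12) are bounded by the right side of (3). It remains to show that the other terms, capped at one for each pixel, contribute at most $CLh$.

*Summing over directions.* Let $s\le R$ be a power of two, and let $\ell_s$ be the largest power of two not exceeding $\sqrt{sR}$. For $\vartheta\in\Theta(s,\ell_s)$, let $I_\vartheta$ be the set of directions within $2s/\ell_s$ of $\vartheta$. These intervals cover all directions. Let $\Psi_\vartheta(s)$ be the supremum of $\Psi(u,s)$ over $u^\perp\in I_\vartheta$. Then
$$\sum_\vartheta\Psi_\vartheta(s)\le C\Lambda(s).\tag{13}$$

To see this, take a shape of rank at least $c_0s$ and write $q=\ell^2/(tR)$. We have $t\ge c_0s$ and $(c_0s/t)^{7/3}\le q\le1$. A triple $(t,\ell,\theta)$ contributes to at most
$$C\big(1+(t/\ell)\sqrt{R/s}\big)\le C(t/s)^{1/2}q^{-1/2}$$
values of $\vartheta$. The sum of this bound over $\ell$ is geometric and is at most $C(t/s)^{5/3}$. Also $\Lambda(t)\le C(s/t)^{7/4}\Lambda(s)$. Since $7/4>5/3$, the sum over $t$ converges, and (13) follows.

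### C. Summing over Pixels

Let $s\in[h,R]$ be a power of two, and let $s_0$ be the smallest such $s$. Cut the curves into arcs with lengths in $[\ell_s,2\ell_s]$. The *cell* of an arc consists of the pixels with $\tau<R$ and $\tau\le2s$ whose chosen nearest point lies on that arc.

The tangent turns by at most $2\ell_s/(\gamma L)\le s/(8\ell_s)$ along an arc, so it stays in one interval $I_\vartheta$. Assign that $\vartheta$ to the cell. The number $n_\vartheta$ of cells assigned $\vartheta$ satisfies
$$n_\vartheta\ell_s\le CL\omega_s,\qquad \sum_\vartheta n_\vartheta\ell_s\le CL.$$

Each cell lies in a $Cs\times C\ell_s$ rectangle with direction $\vartheta$. By Lemma 1, we can set aside at most $Cs\ell_sz_\vartheta(0)$ of its pixels so that at most $Cs\ell_s$ remain. We count all pixels set aside as errors. By (6), their number is at most
$$CsL\omega_s\,s^{-2}\le CsL\omega_s\Lambda(s).\tag{14}$$
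There are now four kinds of pixels.

*1) Pixels with $\tau\le s_0$.* By the cell count at scale $s_0$, together with (11) and (14), there are at most $CLh$ of these. We count all of them as errors.

*2) Pixels with $\tau=R$.* Here $\rho(x)=R$. By (13), their total contribution is at most $CL^2\Lambda(R)\le CLh$.

*3) Pixels with $s_0<\tau<R$ and $D^2\ge\tau R$.* Here $\rho(x)=\tau$. Fix $s$ and consider those with $s<\tau\le2s$ that were not set aside. Take $u_m=u_0$ whenever $u_0\in A_m$. By (13), the terms involving $u_0$ contribute at most
$$C\sum_\vartheta n_\vartheta s\ell_s\Psi_\vartheta(s)\le CsL\omega_s\Lambda(s).$$

If $u_0\notin A_m$, the directions $u^\perp$ with $u\in A_m$ meet at least $c\sqrt{D/s}$ of the intervals $I_\vartheta$. By (13), we can choose $u_m$ with $\Psi(u_m,s)\le C\sqrt{s/D}\,\Lambda(s)$.

Group the pixels by the power of two $d$ with $d/2<D\le d$, so that $\ell_s\le d\le R$. At most $Cd/\ell_s$ cells contain such pixels. For $d<R$ this holds because their arcs are within $Cd$ of $J$, by (S3), and so have total length at most $Cd$, by (S1). For $d=R$ it follows from the total number of cells. These terms therefore contribute at most
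$$C\sum_{d\le R}sd\sqrt{s/d}\,\Lambda(s)\le CsL\sqrt{s/L}\,\Lambda(s)\le CsL\omega_s\Lambda(s).$$
Adding (14) and using (11), the total over all scales is at most $C\sum_{s\ge h}sL(h/s)^{5/4}\le CLh$.

*4) Pixels with $s_0<\tau<R$ and $D^2<\tau R$.* These lie within $D/\gamma$ of $J$. For $1\le r\le d\le R$, at most $Crd$ pixels lie within $r$ of $\Gamma$ and within $d/\gamma$ of $J$. This follows from (S1) by cutting the curves into arcs of length about $r$. In particular, at most $C\sqrt R\le CLh$ pixels of this kind have $\tau\le1$.

For the rest, round $\tau$ and $D$ up to powers of two $r\le d$. Then $\rho(x)$ is comparable to $\bar\rho=r^{4/7}d^{6/7}R^{-3/7}$, and the number of pixels with a given pair $(r,d)$ is at most
$$Crd=C\bar\rho^{\,7/5}R^{3/5}(r/d)^{1/5}.$$
Sum first over pairs with a fixed ratio $r/d$, and then over the ratio. Both sums are geometric, so at most $Cs^{7/5}L^{3/5}$ of these pixels have $\rho(x)\le2s$, for any $s>0$.

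Count those with $\rho(x)\le2s_1$ as errors. For the others, use (12) with a power of two $s\in(\rho(x)/2,\rho(x)]$. By (11) and (13), the total is at most
$$CL^{3/5}\Big(s_1^{7/5}+\sum_{s\ge s_1}s^{7/5}(s_1/s)^{7/4}\Big)\le CL^{3/5}s_1^{7/5}=CLh.$$
This completes the proof. ∎

## APPENDIX C
## PROOFS OF THEOREMS 3 AND 4

### A. A Family of Scenes

Both proofs use Assouad's method [20]. Start from $\sigma=1_U$ as in Section IV-B. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ supported in $B(0,1)$ and equal to one on $B(0,1/2)$. Let $\delta>0$ be small in terms of $M$ and $\gamma$. Given $h>0$, set $\ell=\sqrt{hL/\delta}$, and suppose $1\le\ell\le\delta L$.

Take points $y_1,\dots,y_k\in\Gamma$ at least $2\ell$ apart, with outward normals $u_j$. For $b\in\{0,1\}^k$, define
$$\mathcal T_b(y)=y+h\sum_jb_j\,\chi\big((y-y_j)/\ell\big)\,u_j .$$
With absolute constants, $\|D\mathcal T_b-I\|\le Ch/\ell\le C\delta^2$ and $\|D^2\mathcal T_b\|\le C\delta/L$. So $\mathcal T_b$ is a diffeomorphism that preserves each disc $B(y_j,\ell)$.

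The tangent disc condition says that every $y'\in\Gamma$ is within $|y'-y|^2/(2\gamma L)$ of the tangent line at each $y\in\Gamma$. By Taylor's formula, $\mathcal T_b$ preserves this condition with $\gamma/2$ in place of $\gamma$. It also changes curvatures by at most $C\delta/L$. Hence the scenes $1_{\mathcal T_b(U)}$ are $(2M,\gamma/2)$-admissible for small $\delta$. We now fix $\delta$ and allow constants to depend on it.

Bit $j$ changes the labels on a set of pixels $Z_j\subset B(y_j,\ell)$ that does not depend on the other bits. This set lies within $h$ of $\Gamma\cap B(y_j,\ell)$, and so in a $Ch\times2\ell$ rectangle along the tangent at $y_j$. It contains every pixel of the rectangle
$$\{y_j+\alpha u_j^\perp+\alpha'u_j:\ |\alpha|\le c\ell,\ h/3\le\alpha'\le2h/3\}.$$
Indeed, such a point $y$ is in the outer tangent disc, while $y-hu_j$ is in the inner one and is sent to $y$ when $b_j=1$.

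Suppose that flipping bit $j$ always gives two image laws at total variation distance at most $1-o_j$. For uniformly random $b$, each pixel of $Z_j$ is then mislabeled with probability at least $o_j/2$. For some $b$, the expected number of errors in $\bigcup_j Z_j$ is therefore at least
$$\tfrac12\sum_jo_j|Z_j|.\tag{15}$$

Allowing labels to be renamed costs at most a factor of four, provided errors are counted on a set $Y\supset\bigcup_jZ_j$ with $|Y|\ge4|\bigcup_jZ_j|$. To see this, rename any output so that it agrees best with $1_U$ on $Y$. If the best renaming makes fewer than $|Y|/4$ errors, it is this one. Otherwise this one makes at most four times as many.

### B. Proof of Theorem 3

Let $U$ be the central disc of radius $L/4$, which is $(7,1/8)$-admissible. For small $\delta$, all the scenes above have curvature in $[2/L,8/L]$, and we may take $Y=X$. Let all pixels be independent, equal to one with probability $\frac12\pm\Delta/(2\sqrt2)$ according to their label.

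Choose $h$ so that $h\ell=A/\Delta^2$, for a large constant $A$. Then
$$h=(\delta A^2)^{1/3}\Delta^{-4/3}L^{-1/3},$$
and $1\le\ell\le\delta L$ once $L\ge\sqrt A/(\delta^2\Delta)$. Take $k$ equally spaced points, with $k$ comparable to $L/\ell=\delta\ell/h$.

Apply Lemma 1 with $h$ and $\ell$ rounded to powers of two. Each direction $\theta$ is nearest to the tangent at no more than $C$ of the points $y_j$. By (6), all but $Ch^{-2}$ of the sets $Z_j$ satisfy $ch\ell\le|Z_j|\le Ch\ell$, with constants independent of $A$. The exceptional fraction is at most $C/(h\ell)\le C/A$, which is below $1/2$ for large $A$.

For the remaining $j$, the Kullback–Leibler divergence between the two laws is at most $C\Delta^2|Z_j|\le CA$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [20, Lemma 2.6] gives $o_j\ge c$. So (15) is at least $ckh\ell\ge c\Delta^{-4/3}L^{2/3}$. ∎

### C. Proof of Theorem 4

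Take $h=6$. For small $\delta$ and large $L$, the scenes above are perturbations of $\sigma$. Let $\lambda$ be the length of the part of $\Gamma$ named in the theorem, and let the $y_j$ be a maximal $2\ell$-separated subset of that part. By (S1), $k\ge\lambda/(2M\ell)$.

Each $Z_j$ contains all pixels of a rectangle of width two, so $|Z_j|\ge c\ell$. Since $\ell\le C\sqrt L$, each $Z_j$ lies in a strip with direction $\theta$ whose width $W$ depends only on $M$ and $\gamma$. Also $|\bigcup_jZ_j|\le CL$, so we may take $Y$ to be the pixels within a sufficiently large constant distance of $\Gamma$.

Choose $\xi$ perpendicular to $\theta$, with its larger coordinate in absolute value equal to $\xi_*=\sqrt2/\lceil8W\rceil$. Then $|\xi|\le1/(4W)$. Fix a smooth nonzero $\zeta:\mathbb R/\mathbb Z\to[0,1]$ that vanishes on $[0,1/2]$, and let $\Xi$ be uniform on $\mathbb R/\mathbb Z$.

Let $F_0$ be constantly zero. Given $\Xi$, let the pixels of $F_1$ be independent and equal to one with probability $\zeta(\xi\cdot x+\Xi)$. The contrast is $\sqrt2\int\zeta$. The texture $F_1$ is ergodic, since it is a factor of the product of an ergodic rotation and an independent, identically distributed field.

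Because $\xi_*$ is a quadratic irrational, $\operatorname{dist}(j\xi_*,\mathbb Z)\ge c/|j|$ for $j\ne0$. Conditioning on $\Xi$ and expanding $\zeta$ in a Fourier series gives, for every positive integer $r$,
$$\eta(r)\le\frac C{r^2}+C\sum_{j\ne0}\frac{|\hat\zeta(j)|^2}{r^2\operatorname{dist}(j\xi_*,\mathbb Z)^2}\le\frac C{r^2}.$$
So the textures have square decay.

Finally, $\xi\cdot x$ varies by at most $1/4$ over $Z_j$. With probability at least $1/4$, the texture $F_1$ therefore vanishes on all of $Z_j$, and flipping bit $j$ leaves the image unchanged. Thus $o_j\ge1/4$, and (15) is at least $ck\ell\ge c\lambda$. ∎
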